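# SHORT PROOFS OF OPTIMALITY CONDITIONS FOR DIRECTIONAL PARETO MINIMA AND THEIR LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A theorem of D.-E. Maxim says that, in finite dimensions, a limit of directional Pareto minima of perturbations $F+G_n$ is a critical point of $F$. Here $F$ is Lipschitz-like with closed graph, the cone of directions is closed and convex, and the directional Aubin moduli of $G_n$ tend to zero. We prove this by minimizing one explicit function and differentiating it. No openness theorem, variational principle or coderivative calculus is needed. Like the original proof, ours requires the Aubin and sum-stability assumptions to be uniform in $n$, and the vector that normalizes the multiplier to be interior to the ordering cone. Examples show that these requirements cannot be dropped. We also shorten the proof of Maxim's condition for constrained problems with closed data in Asplund spaces.

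**Key words:** *set-valued optimization, directional efficiency, penalization, extremal principle*

**Mathematics Subject Classification:** *49J53, 90C29, 90C46*

## 1 Introduction and Preliminaries

Directional Pareto efficiency, introduced by Chelmuş, Durea and Florea [2], compares a point only with competitors lying in prescribed directions. Maxim [8] obtained two dual optimality conditions for it. The first, [8, Theorem 2.4], is a multiplier rule under geometric constraints. The second, [8, Theorem 3.9], is the goal of most of that paper and is our main subject. It asserts that a limit of directional minima of the maps $F+G_n$ is critical for $F$. Its non-directional model is due to Durea and Strugariu [4]; see also [1] for related stability questions.

The proof in [8] passes through openness. A directional Ekeland principle shows that openness with respect to a cone survives Aubin perturbations, and this fact is then localized ([8, Theorems 3.3 and 3.4, Corollary 3.6]). Since an open map has no minimum [2], $F$ cannot be open. The multipliers are found by negating a coderivative criterion for openness from [6], whose proof, another Ekeland argument, has to be adapted for the purpose.

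We replace this whole chain by a direct argument. The perturbation $G_n$ is absorbed into a convex cone $Q_n$, a small translate of which locally misses the graph of $F$. We minimize a penalized distance between these two sets. The unit vectors joining the minimizing pairs accumulate at the desired multiplier. Only compactness and differentiation of the Euclidean norm are used. The penalization is Mordukhovich's method of metric approximations (see the proof of [9, Theorem 2.8]), and cones like $Q_n$ are familiar from Phelps-type minimal point theorems (see [7]). Our contribution is to combine them so that openness is not needed.

The statements in [8] must be read with some conditions that their proofs use. The proof of [8, Theorem 3.9] invokes $u\in\operatorname{int}K$, although the statement only asks for $u\in K\setminus -K$, and it applies the Aubin and sum-stability assumptions uniformly in $n$. The proof of [8, Theorem 2.4] needs the graph of $F$ to be locally closed. Without these conditions the statements are false (Examples 2.3 and 3.3), so we make them explicit. We add no other assumption.

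Section 2 treats the constrained problem. Section 3 contains the main proof and can be read independently of Section 2.

In what follows, $X$ and $Y$ are real Banach spaces, $S_X$ is the unit sphere of $X$, and $B(x,r)$ is an open ball. The space $Y$ is ordered by a proper closed convex cone $K$. The sets of directions $L\subset S_X$ and $M\subset S_Y$ are nonempty and closed, so that $\operatorname{cone}L=[0,\infty)L$ and $\operatorname{cone}M$ are closed. For a set $A$, we write $A^+$ for the set of continuous linear functionals that are nonnegative on $A$.

The Fréchet normal cone $\widehat N(A,a)$ at $a\in A$ consists of the functionals $a^*$ such that $\langle a^*,a'-a\rangle\le o(\|a'-a\|)$ as $a'\to a$ in $A$. For a locally closed subset of an Asplund space, the limiting normal cone $N(A,a)$ consists of the weak* limits of sequences $a_n^*\in\widehat N(A,a_n)$ with $a_n\to a$ in $A$. Neither cone changes under an equivalent norm. The normal coderivative of $F:X\rightrightarrows Y$ is
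$$D^*F(\bar x,\bar y)(y^*):=\{x^*\mid (x^*,-y^*)\in N(\operatorname{Gr}F,(\bar x,\bar y))\}.$$

We call $F$ Lipschitz-like around $(\bar x,\bar y)\in\operatorname{Gr}F$ if there are $\ell>0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that
$$F(x)\cap V\subset F(x')+\ell\|x-x'\|\operatorname{cl}B(0,1)\quad\text{for all }x,x'\in U.$$
The definition in [8] is the case $V=Y$. For $(x,y)\in\operatorname{Gr}F$ near $(\bar x,\bar y)$, this property gives the standard estimate
$$\|x^*\|\le \ell\|y^*\|\quad\text{whenever }(x^*,-y^*)\in\widehat N(\operatorname{Gr}F,(x,y)).\tag{1.1}$$
Indeed, for $h\in S_X$ and small $t>0$, choose $y_t\in F(x+th)$ with $\|y_t-y\|\le\ell t$. Then $t\langle x^*,h\rangle\le\langle y^*,y_t-y\rangle+o(t)\le \ell t\|y^*\|+o(t)$.

We use the following efficiency notions from [2, 6].

**Definition 1.1.** Let $(\bar x,\bar y)\in\operatorname{Gr}F$.

(i) The point $(\bar x,\bar y)$ is a *local directional Pareto minimum* for $F$ with respect to $L$ if, for some neighborhood $U$ of $\bar x$,
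$$[F(U\cap(\bar x+\operatorname{cone}L))-\bar y]\cap -K\subset K.$$

(ii) Let $\operatorname{int}K\ne\emptyset$ and $\bar x\in\Omega\subset X$. The point $(\bar x,\bar y)$ is a *local weak directional Pareto minimum* for $F$ on $\Omega$ with respect to $L$ and $M$ if, for some neighborhood $U$ of $\bar x$,
$$[F(U\cap\Omega\cap(\bar x+\operatorname{cone}L))-\bar y]\cap-(\operatorname{int}K\cap\operatorname{cone}M)=\emptyset.$$

## 2 Optimality Conditions Based on a System of Three Sets

For the constrained problem we use the same tool as [8], the Approximate Extremal Principle [9, Theorem 2.20]. Its sequential form is as follows.

**Theorem 2.1.** *Let $S_1,\dots,S_m$ be subsets of an Asplund space, closed around a common point $\bar s$. Suppose that $W\cap\bigcap_i(S_i+c_{in})=\emptyset$ for all $n$, for some neighborhood $W$ of $\bar s$ and some sequences $c_{in}\to0$. Then there are $s_{in}\to\bar s$ in $S_i$ and $s_{in}^*\in\widehat N(S_i,s_{in})$ such that*
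$$\Big\|\sum_i s_{in}^*\Big\|\to0\quad\text{and}\quad\sum_i\|s_{in}^*\|\to1.$$

In [8] this principle is applied to two sets, one of which involves $\Omega\cap(\bar x+\operatorname{cone}L)$. A normal to this intersection must then be split by a fuzzy intersection rule, and the pieces must be proved bounded. Both steps disappear if the two constraints are kept apart.

Recall that closed sets $A_1,A_2$ are *allied* at a common point $\bar x$ if, for all $x_{in}\to\bar x$ in $A_i$ and $x_{in}^*\in\widehat N(A_i,x_{in})$, the relation $\|x_{1n}^*+x_{2n}^*\|\to0$ forces $\|x_{1n}^*\|\to0$ and $\|x_{2n}^*\|\to0$. From sequential normal compactness (SNC) of a set $P$ at $0$ we need only that weak* null sequences in $\widehat N(P,0)$ are norm null.

**Theorem 2.2** ([8, Theorem 2.4]). *Let $X,Y$ be Asplund spaces, $\Omega\subset X$ closed, $\operatorname{cone}M$ convex and $\operatorname{int}K\cap\operatorname{cone}M\neq\emptyset$. Let $(\bar x,\bar y)$ be a local weak directional Pareto minimum for $F$ on $\Omega$ with respect to $L$ and $M$. Assume that:*

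(i) *$\operatorname{Gr}F$ is closed around $(\bar x,\bar y)$ and $F$ is Lipschitz-like around this point;*

(ii) *$\Omega$ and $\bar x+\operatorname{cone}L$ are allied at $\bar x$;*

(iii) *$P:=K\cap\operatorname{cone}M$ is SNC at $0$.*

*Then, for some $y^*\in P^+\setminus\{0\}$,*
$$0\in D^*F(\bar x,\bar y)(y^*)+N(\Omega,\bar x)+N(\operatorname{cone}L,0).$$

*Proof.* Take $k\in\operatorname{int}K\cap\operatorname{cone}M$ and $U$ as in Definition 1.1(ii), and put
$$S_1:=\operatorname{Gr}F,\qquad S_2:=\Omega\times(\bar y-P),\qquad S_3:=(\bar x+\operatorname{cone}L)\times Y.$$
Since $P+k/n\subset\operatorname{int}K\cap\operatorname{cone}M$, minimality gives
$$(U\times Y)\cap(S_1+(0,k/n))\cap S_2\cap S_3=\emptyset.$$
Theorem 2.1 provides Fréchet normals $(x_n^*,-y_n^*)$, $(a_n^*,b_n^*)$ and $(l_n^*,0)$ to $S_1$, $S_2$ and $S_3$ at points tending to $(\bar x,\bar y)$. The sum of their norms tends to $1$, and
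$$\|x_n^*+a_n^*+l_n^*\|\to0,\qquad\|y_n^*-b_n^*\|\to0.\tag{2.1}$$
Here $a_n^*$ and $l_n^*$ are Fréchet normals to $\Omega$ and $\bar x+\operatorname{cone}L$. Moreover $b_n^*\in P^+$, because $\bar y-P$ is stable under addition of elements of $-P$.

Bounded sequences in the dual of an Asplund space have weak* convergent subsequences. Passing to such subsequences in (2.1) gives the required inclusion, where $y^*\in P^+$ is the common limit of $(y_n^*)$ and $(b_n^*)$.

Suppose that $y^*=0$. As $-b_n^*\in\widehat N(P,0)$, (iii) gives $\|b_n^*\|\to0$. Hence $\|y_n^*\|\to0$ by (2.1), and $\|x_n^*\|\to0$ by (1.1). Now (2.1) and (ii) give $\|a_n^*\|\to0$ and $\|l_n^*\|\to0$. This is impossible, since the sum of the norms tends to $1$. □

**Example 2.3.** The closedness in (i) cannot be omitted. Let $X=\Omega=\mathbb R$, $L=\{-1,1\}$, $Y=\mathbb R^2$, $K=\mathbb R^2_+$, $u=(1,1)/\sqrt2$ and $M=\{u\}$. The constant map $F(x)=\mathbb R^2\setminus\{-tu\mid t>0\}$ satisfies all the other assumptions at $(0,0)$. Its graph is dense, so it has no nonzero limiting normal. Thus $D^*F(0,0)(y^*)=\emptyset$ for every $y^*\ne0$.

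## 3 Optimality Conditions Based on a Penalized Distance

We state the main theorem under the only property of the perturbations that the argument needs. The formulation of [8] is recovered in Corollary 3.2.

**Theorem 3.1.** *Let $X,Y$ be finite dimensional, $\operatorname{cone}L$ convex and $u\in S_Y\cap(K\setminus-K)$. Let $F,G_n:X\rightrightarrows Y$, and let $(x_n,y_n)$ be a local directional Pareto minimum for $F+G_n$ with respect to $L$, where $(x_n,y_n)\to(\bar x,\bar y)\in\operatorname{Gr}F$. Assume that:*

(i) *$\operatorname{Gr}F$ is closed and $F$ is Lipschitz-like around $(\bar x,\bar y)$;*

(ii) *$y_n=p_n+z_n$ with $p_n\in F(x_n)$ and $z_n\to0$, and there are numbers $\varepsilon_n\ge0$ tending to $0$ such that*
$$z_n+\varepsilon_n\|x-x_n\|u\in G_n(x)+K\tag{3.1}$$
*for all $x$ in a neighborhood of $x_n$, which may depend on $n$.*

*Then there are $x^*\in L^+$ and $y^*\in K^+\setminus\{0\}$ such that*
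$$x^*\in D^*F(\bar x,\bar y)(y^*).$$
*If $u\in\operatorname{int}K$, they can be chosen with $\langle y^*,u\rangle=1$.*

*Proof.* Put $e:=(0,u)$ and $a_n:=(x_n,p_n)\in\operatorname{Gr}F$, so that $a_n\to(\bar x,\bar y)$. Fix a Euclidean norm $|\cdot|$ on $X\times Y$ with $|e|=1$, and use its inner product to identify $X\times Y$ with its dual. The set
$$Q_n:=\{(h,v)\mid h\in\operatorname{cone}L,\ v+\varepsilon_n\|h\|u\in-K\}$$
is a closed cone. It is convex by the triangle inequality, since $\operatorname{cone}L$ is convex and $u\in K$. Choose $r_n\in(0,1/n)$ so small that $|(x,y)-a_n|\le r_n$ places $x$ both in the neighborhood from (ii) and in the neighborhood given by the minimality of $(x_n,y_n)$.

We first show that
$$s-a_n+r_n^2e\notin Q_n\quad\text{for all }s\in\operatorname{Gr}F\text{ with }|s-a_n|\le r_n.\tag{3.2}$$
If $s=(x,y)$ violates this, then $x\in x_n+\operatorname{cone}L$ and
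$$y-p_n+r_n^2u+\varepsilon_n\|x-x_n\|u\in-K.$$
By (3.1), some $z\in G_n(x)$ satisfies $z-z_n-\varepsilon_n\|x-x_n\|u\in-K$. Adding the two relations gives $d+r_n^2u\in-K$, where $d:=y+z-y_n$. Thus $d\in-K$, and minimality yields $d\in K$. But then $r_n^2u\in-K-d\subset-K$, contrary to the choice of $u$.

Now consider
$$\Phi_n(s,q):=|q-(s-a_n+r_n^2e)|+|s-a_n|^2.$$
This function is continuous and has bounded sublevel sets, so it attains its minimum over the closed set $\operatorname{Gr}F\times Q_n$ at some $(s_n,q_n)$. We have
$$|s_n-a_n|^2\le\Phi_n(s_n,q_n)\le\Phi_n(a_n,0)=r_n^2.$$
By (3.2), the vector $w_n:=q_n-(s_n-a_n+r_n^2e)$ is therefore nonzero. Put $g_n:=w_n/|w_n|$. Then $\Phi_n$ is differentiable at $(s_n,q_n)$, with partial gradients $-g_n+2(s_n-a_n)$ in $s$ and $g_n$ in $q$. Minimality in $s\in\operatorname{Gr}F$, and minimality along the rays $q_n+[0,\infty)q\subset Q_n$ for $q\in Q_n$, give
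$$g_n-2(s_n-a_n)\in\widehat N(\operatorname{Gr}F,s_n),\qquad\langle g_n,q\rangle\ge0\quad\text{for all }q\in Q_n.\tag{3.3}$$

Along a subsequence, the unit vectors $g_n$ converge to some $(x^*,-y^*)\ne0$. Since $s_n-a_n\to0$, the first relation in (3.3) gives $x^*\in D^*F(\bar x,\bar y)(y^*)$. By (1.1) it also gives $\|x^*\|\le\ell\|y^*\|$, so $y^*\ne0$. In the second relation take $q=(h,-k-\varepsilon_n\|h\|u)$ with $h\in\operatorname{cone}L$ and $k\in K$. In the limit,
$$\langle x^*,h\rangle+\langle y^*,k\rangle\ge0,$$
whence $x^*\in L^+$ and $y^*\in K^+$. Finally, if $u\in\operatorname{int}K$, then $\langle y^*,u\rangle>0$, and we divide $(x^*,y^*)$ by this number. □

We now recall the two assumptions that [8] places on the perturbations. Following [3], a map $G$ is *$\beta$-directionally Aubin continuous* around $(x_0,z_0)\in\operatorname{Gr}G$ with respect to $S_X$ and $\{u\}$, where $\beta>0$, if
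$$\inf\{t\ge0\mid z+tu\in G(x')\}\le\beta\|x-x'\|$$
for all $x,x'$ near $x_0$ and all $z\in G(x)$ near $z_0$. In particular, for $x$ near $x_0$, the set $G(x)$ contains a point $z_0+tu$ with $0\le t\le2\beta\|x-x_0\|$. Since $u\in K$, it follows that
$$z_0+2\beta\|x-x_0\|u\in G(x)+K.\tag{3.4}$$

Following [5], the pair $(F,G)$ is *locally sum-stable* around $(\bar x,\bar y,0)$ if for each $\varepsilon>0$ there is $\delta>0$ such that
$$(F+G)(x)\cap B(\bar y,\delta)\subset[F(x)\cap B(\bar y,\varepsilon)]+[G(x)\cap B(0,\varepsilon)]\quad\text{for all }x\in B(\bar x,\delta).$$

**Corollary 3.2** ([8, Theorem 3.9]). *Theorem 3.1 remains true when (ii) is replaced by the following two assumptions:*

(a) *there are a neighborhood $W$ of $(\bar x,0)$ and positive numbers $\beta_n\to0$ such that each $G_n$ is $\beta_n$-directionally Aubin continuous with respect to $S_X$ and $\{u\}$ around every point of $W\cap\operatorname{Gr}G_n$;*

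(b) *the pairs $(F,G_n)$ are locally sum-stable around $(\bar x,\bar y,0)$, with $\delta$ independent of $n$.*

*Proof.* The sets $Z_n:=G_n(x_n)\cap(y_n-F(x_n))$ are nonempty, and (b) gives $\operatorname{dist}(0,Z_n)\to0$. Choose $z_n\in Z_n$ with $z_n\to0$, and put $p_n:=y_n-z_n$. After discarding finitely many indices, $(x_n,z_n)\in W$. Then (a) and (3.4) give (3.1) with $\varepsilon_n=2\beta_n$. □

The next example shows that each of the three conditions we have made explicit is needed.

**Example 3.3.** Let $X=\mathbb R$, $L=\{-1,1\}$ and $(\bar x,\bar y)=(0,0)$. In each case below, $F$ satisfies (i) of Theorem 3.1, the graphs of the maps $G_n$ are closed, and $D^*F(0,0)(y^*)=\{\langle y^*,u\rangle\}$. Since $L^+=\{0\}$, there is no multiplier with $\langle y^*,u\rangle=1$.

(i) *The vector $u$ is not interior.* Let $Y$ be finite dimensional and take any $u\in S_Y\cap(K\setminus-K)$ outside $\operatorname{int}K$. By separation, there is a nonzero $v^*\in K^+$ with $\langle v^*,u\rangle=0$. Choose $w$ with $\langle v^*,w\rangle=1$, and set
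$$F(x)=\{xu+x^2w\},\qquad G_n(x)=\{0\}.$$
Then (a) and (b) hold. The point $(0,0)$ is a minimum for every $F+G_n$, because $\langle v^*,xu+x^2w\rangle>0$ for $x\ne0$.

(ii) *The neighborhood $W$ depends on $n$.* Let $Y=\mathbb R$, $K=[0,\infty)$, $u=1$, and
$$F(x)=\{x\},\qquad G_n(x)=\{\min(0,1/n-x)\}.$$
Condition (b) holds with $\delta=\varepsilon$. Each $G_n$ vanishes near $0$, so (a) holds on a neighborhood depending on $n$. The sum is $x\mapsto\min(x,1/n)$, and it has the local minima $(2/n,1/n)\to(0,0)$.

(iii) *The number $\delta$ depends on $n$.* Let $Y=\mathbb R^2$, $K=\mathbb R_+^2$, $u=(1,1)/\sqrt2$ and $a=(1,-1)$. For $n\ge2$, set
$$F(x)=\{xu,\ a\},\qquad G_n(x)=\{0,\ a/n-a\}.$$
The maps $G_n$ are constant, so (a) holds. For fixed $n$ and small $x$, the only element of $(F+G_n)(x)$ near $0$ is $xu+0$, so each pair $(F,G_n)$ is locally sum-stable. Furthermore,
$$(F+G_n)(x)-a/n=\{0,\ xu-a/n,\ (1-1/n)a,\ xu-a\}.$$
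For $|x|<1/n$, each of the last three vectors has a positive coordinate. Hence the points $(0,a/n)$ are local Pareto minima, and they converge to $(0,0)$.

**Remark 3.4.** (i) The proof in [8] begins by asserting that $y_n=p_n+z_n$, with $p_n\in F(x_n)$, $z_n\in G_n(x_n)$ and $z_n\to0$, and that $G_n$ is $\beta_n$-directionally Aubin continuous around $(x_n,z_n)$ for large $n$. By (3.4), Theorem 3.1 applies whenever these assertions hold, even if (a) and (b) do not. It therefore covers every situation reached by the original argument. It also dispenses with the local closedness of $\operatorname{Gr}G_n$ assumed in [8], and it gives a nonzero multiplier when $K$ has empty interior.

(ii) If $u\in\operatorname{int}K$, ordinary Lipschitz-like perturbations are covered too. Choose $\rho>0$ with $\operatorname{cl}B(u,\rho)\subset K$. If $z\in G_n(x)$ satisfies $\|z-z_n\|\le\beta_n\|x-x_n\|$, then $z_n-z+\rho^{-1}\beta_n\|x-x_n\|u\in K$. This is (3.1) with $\varepsilon_n=\beta_n/\rho$.
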